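# AN ELEMENTARY PROOF OF THE IMPORTANCE SAMPLING THEOREM FOR GIBBS RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Baldi, Frigessi and Piccioni on importance sampling for lattice Gibbs fields with compact state space and continuous, translation-invariant, summable interactions. At each level strictly between the extreme values of an average energy, the second moment attains its optimal decay rate for exactly one equivalence class of such interactions, obtained by tilting. Phase transitions are allowed. The proof combines the Cauchy–Schwarz inequality with three estimates on blocks of fixed size. It does not use the Gibbs variational principle or the large deviations of the empirical field.

*AMS subject classifications.* Primary 60G60, 65C05; secondary 60F10.

*Key words and phrases.* Gibbs random fields, rare events, exponential tilting, asymptotic efficiency, Hellinger affinity.

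## 1. Introduction

Exponential tilting is the usual recipe for simulating a rare event, and it is natural to ask whether another change of measure can do as well. Let $T_n$ be a real statistic of a random field with law $P_n$ on a box $\Lambda_n\subset\mathbb Z^d$. The probability

$$p_n(A)=P_n\{T_n\in A\}\tag{1.1}$$

can be estimated without bias by averaging $1_{\{T_n\in A\}}\,dP_n/dQ_n$ over independent samples from a law $Q_n$ with the same null sets. The accuracy depends on the second moment

$$v_{Q_n}(A)=\int_{\{T_n\in A\}}\Big(\frac{dP_n}{dQ_n}\Big)^2dQ_n.\tag{1.2}$$

Since $v_{Q_n}(A)\ge p_n(A)^2$, the exponential decay rate of (1.2) is at most twice that of (1.1). A sequence $\{Q_n\}$ that reaches this bound is *asymptotically efficient*.

Bucklew, Ney and Sadowsky [2] showed that tilting gives the only efficient choice among uniformly recurrent Markov chains. Baldi, Frigessi and Piccioni [1] proved the corresponding theorem for Gibbs fields. Later, Sadowsky [13] and Dieker and Mandjes [5] studied the efficiency of tilting in abstract settings. Guyader and Touchette [9] characterized efficient samplers under a joint large deviations principle for the statistic and the likelihood ratio. Such general criteria do not by themselves identify the interaction potential, and we know of no proof of the Gibbs field theorem other than that of [1].

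That proof rests on the large deviations principle for the empirical field [4, 6, 12], on both directions of the Gibbs variational principle, and on convex duality in the dual of the space of potentials. It also uses the theorem that potentials with a common Gibbs distribution are equivalent.

Here we prove Theorem 3.1 and Corollary 3.2 of [1], under the same hypotheses, without these tools. The starting point is the Cauchy–Schwarz inequality

$$P_n(F)^2\le v_{Q_n}(A)\,Q_n(F),\qquad F\subset\{T_n\in A\}.\tag{1.3}$$

It shows that an efficient sampler cannot give exponentially small mass to an event $F$ whose $P_n$-probability decays at the same rate as $p_n(A)$. For every potential not equivalent to the tilted one, a likelihood ratio test repeated on disjoint blocks produces such an event.

Section 2 contains the definitions and the three block estimates. The theorem and its corollary for half-lines are proved in Section 3. Section 4 compares our definition of the rates with the entropy formulas of [1].

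## 2. Gibbs random fields and block estimates

Let $S$ be a compact metric space, $\rho$ a probability on $S$ with full support, and $\Omega=S^{\mathbb Z^d}$. Write $\rho_\Lambda$ for the product measure on $S^\Lambda$ and $\mu(f)$ for $\int f\,d\mu$. Fix boxes $\Lambda_n\uparrow\mathbb Z^d$.

Let $\mathscr B_s$ be the space of translation-invariant families $\mathscr W=\{W_V\}$ of continuous functions $W_V\colon S^V\to\mathbb R$, indexed by the nonempty finite sets $V\subset\mathbb Z^d$, with $\|\mathscr W\|:=\sum_{V\ni0}\|W_V\|_\infty<\infty$. For finite $\Lambda$, define the continuous functions on $\Omega$

$$\mathscr W_\Lambda=\sum_{V\cap\Lambda\ne\varnothing}W_V,\qquad \mathscr W^{\rm f}_\Lambda=\sum_{V\subset\Lambda}W_V,\qquad \mathscr W_0=\sum_{V\ni0}\frac{W_V}{|V|}.$$

Let $b_{\mathscr W}(\Lambda)$ be the sum of $\|W_V\|_\infty$ over the sets $V$ that meet both $\Lambda$ and $\Lambda^c$. Then

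$$|\mathscr W_\Lambda|\le\|\mathscr W\|\,|\Lambda|,\qquad |\mathscr W_\Lambda-\mathscr W^{\rm f}_\Lambda|\le b_{\mathscr W}(\Lambda),\qquad b_{\mathscr W}(\Lambda_n)=o(|\Lambda_n|).\tag{2.1}$$

The last relation follows by dominated convergence from $b_{\mathscr W}(\Lambda)\le\sum_{V\ni0}\|W_V\|_\infty\,|\{j\in\Lambda:V+j\not\subset\Lambda\}|$. For a stationary probability $\mu$ we have $|\Lambda|\,\mu(\mathscr W_0)=\sum_V\frac{|V\cap\Lambda|}{|V|}\mu(W_V)$, so

$$\mu(\mathscr W_\Lambda)\text{ and }\mu(\mathscr W^{\rm f}_\Lambda)\text{ lie within }b_{\mathscr W}(\Lambda)\text{ of }|\Lambda|\,\mu(\mathscr W_0).\tag{2.2}$$

The *finite-volume Gibbs distribution* $\Pi^{\mathscr W}_{\Lambda,\omega}$ is the law on $\Omega$ under which $x_{\Lambda^c}=\omega_{\Lambda^c}$ and $x_\Lambda$ has $\rho_\Lambda$-density proportional to $e^{-\mathscr W_\Lambda(x)}$. As $\omega$ varies, these laws form a kernel $\Pi^{\mathscr W}_\Lambda$, and

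$$\Pi^{\mathscr W}_\Lambda\Pi^{\mathscr W}_\Delta=\Pi^{\mathscr W}_\Lambda,\qquad\Delta\subset\Lambda.\tag{2.3}$$

Let $\Gamma_s(\mathscr W)$ be the set of stationary probabilities $\mu$ with $\mu\Pi^{\mathscr W}_\Lambda=\mu$ for all finite $\Lambda$. Two potentials are *equivalent* when their sets $\Gamma_s$ coincide. We use three standard consequences of these definitions (see Georgii [7]).

(a) *The set $\Gamma_s(\mathscr W)$ is convex and nonempty, and $\{(\mathscr W,\mu):\mu\in\Gamma_s(\mathscr W)\}$ is closed, with the weak topology on measures.* Convexity is clear. Closedness holds because $\Pi^{\mathscr W}_{\Lambda,\omega}(f)$ is continuous in $(\mathscr W,\omega)$ for continuous $f$. By this continuity and (2.3), the averages of the translates of $\Pi^{\mathscr W}_{\Lambda_n,\omega}$ by $-j$, $j\in\Lambda_n$, have all their limit points in $\Gamma_s(\mathscr W)$.

(b) *If $\mu\in\Gamma_s(\mathscr W)$, the marginals of $\mu$ and $\Pi^{\mathscr W}_{\Lambda,\omega}$ on $S^\Lambda$ agree within a factor $e^{4b_{\mathscr W}(\Lambda)}$.* By (2.1) this is true of any two of the laws $\Pi^{\mathscr W}_{\Lambda,\omega}$, and $\mu$ is a mixture of them.

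(c) *If a nonempty open set $O$ depends only on the coordinates in a finite set $D$, then $\Pi^{\mathscr W}_{\Lambda,\omega}(O)\ge e^{-2\|\mathscr W\||D|}\rho_D(O)>0$ for all $\Lambda\supset D$ and all $\omega$.* Use (2.1) for $\Lambda=D$, and then (2.3).

From now on fix $\mathscr U,\mathscr G\in\mathscr B_s$ and boundary conditions $\omega_n\in\Omega$. Put $\Pi_n^{\mathscr W}=\Pi^{\mathscr W}_{\Lambda_n,\omega_n}$ and $T_n=\mathscr G_{\Lambda_n}/|\Lambda_n|$, and let

$$c_-=\liminf_n\frac{\min\mathscr G^{\rm f}_{\Lambda_n}}{|\Lambda_n|},\qquad c_+=\limsup_n\frac{\max\mathscr G^{\rm f}_{\Lambda_n}}{|\Lambda_n|}.$$

By (2.1), these are the asymptotic extreme values of $T_n$ under any boundary conditions. Let $c_0^-$ and $c_0^+$ be the minimum and maximum of $\mu(\mathscr G_0)$ on the compact set $\Gamma_s(\mathscr U)$. By (2.2), $c_-\le c_0^-\le c_0^+\le c_+$.

The tilt for a level $u$ is determined by the following equation in $t$:

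$$\mu(\mathscr G_0)=u\quad\text{for some }\mu\in\Gamma_s(\mathscr U-t\mathscr G).\tag{2.4}$$

To solve it we let $t\to\infty$ in a fixed box, as in [1], and then use connectedness in place of duality.

**LEMMA 2.1.** *If $c_0^-\le u<c_+$, then (2.4) has a solution $t\ge0$. If $c_-<u\le c_0^+$, it has a solution $t\le0$.*

PROOF. Replacing $\mathscr G$ by $-\mathscr G$ exchanges the two assertions, so we prove the first. Choose $\varepsilon>0$ with $u+3\varepsilon<c_+$. Then choose a box $\Delta$ such that $b_{\mathscr G}(\Delta)\le\varepsilon|\Delta|$ and the open set $O=\{\mathscr G^{\rm f}_\Delta>(u+3\varepsilon)|\Delta|\}$ is nonempty.

The function $\ell(t)=\log\Pi^{\mathscr U}_{\Delta,\omega}(e^{t\mathscr G_\Delta})$ is convex and vanishes at $0$. Restricting the integral to $O$ and using (c), we get for $t>0$

$$\Pi^{\mathscr U-t\mathscr G}_{\Delta,\omega}(\mathscr G_\Delta)=\ell'(t)\ge\frac{\ell(t)}t\ge(u+2\varepsilon)|\Delta|-\frac Ct,$$

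with $C$ independent of $t$ and $\omega$. Integrate against $\mu\in\Gamma_s(\mathscr U-t\mathscr G)$. By (2.2), $\mu(\mathscr G_0)>u$ once $t$ is large.

Let $J_-$ (resp. $J_+$) be the set of $t\ge0$ for which some $\mu\in\Gamma_s(\mathscr U-t\mathscr G)$ has $\mu(\mathscr G_0)\le u$ (resp. $\ge u$). By (a) and weak compactness, these sets are closed and cover $[0,\infty)$. The first contains $0$ and the second contains all large $t$, so they meet. At a common point, a convex combination of the two measures satisfies (2.4). □

For a fixed box $\Delta$, the *blocks* of $\Lambda_n$ are $m=m(n)$ disjoint translates $\Delta_1,\dots,\Delta_m\subset\Lambda_n$ of $\Delta$, chosen so that $m|\Delta|/|\Lambda_n|\to1$.

The next proof uses the classical device of independent blocks; compare Lanford [10]. The measure $\mu$ need not be ergodic, so coexistence of phases requires no separate treatment.

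**LEMMA 2.2.** *If $\mu\in\Gamma_s(\mathscr W)$ and $\mu(\mathscr G_0)=u$, then for every $\varepsilon>0$,*

$$\Pi_n^{\mathscr W}\{|T_n-u|<\varepsilon\}=e^{-o(|\Lambda_n|)}.$$

PROOF. Take a box $\Delta$ with $2b_{\mathscr G}(\Delta)<\varepsilon|\Delta|$. Let $\nu_n$ be obtained from $\Pi_n^{\mathscr W}$ by resampling the blocks independently from the corresponding marginals of $\mu$. By (2.3), and (b) applied to each block,

$$\Pi_n^{\mathscr W}=\Pi_n^{\mathscr W}\Pi^{\mathscr W}_{\Delta_1}\cdots\Pi^{\mathscr W}_{\Delta_m}\ge e^{-4mb_{\mathscr W}(\Delta)}\nu_n.$$

Under $\nu_n$ the variables $\mathscr G^{\rm f}_{\Delta_j}$ are bounded and i.i.d., with mean within $b_{\mathscr G}(\Delta)$ of $u|\Delta|$ by (2.2). Also,

$$\Big|\mathscr G_{\Lambda_n}-\sum_{j=1}^m\mathscr G^{\rm f}_{\Delta_j}\Big|\le m\,b_{\mathscr G}(\Delta)+\|\mathscr G\|\,(|\Lambda_n|-m|\Delta|).$$

The weak law of large numbers therefore gives $\nu_n\{|T_n-u|<\varepsilon\}\to1$. Hence

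$$\liminf_n\frac1{|\Lambda_n|}\log\Pi_n^{\mathscr W}\{|T_n-u|<\varepsilon\}\ge-\frac{4b_{\mathscr W}(\Delta)}{|\Delta|},$$

and the right side tends to $0$ as $\Delta\uparrow\mathbb Z^d$. □

The last lemma is a form of the strict convexity of the pressure, which goes back to Griffiths and Ruelle [8]. We prove it by applying Chernoff's testing bound [3], with exponent $1/2$, conditionally in each block. Collecting a fixed gain per block is an idea familiar from proofs of the variational principle [7, 11].

**LEMMA 2.3.** *Let $\mathscr W,\mathscr W'\in\mathscr B_s$, and suppose that $\Pi_D^{\mathscr W}\ne\Pi_D^{\mathscr W'}$ for some finite $D$. Then there are $c>0$ and events $B_n$ such that, for large $n$,*

$$\Pi_n^{\mathscr W}(B_n)\le e^{-c|\Lambda_n|},\qquad\Pi_n^{\mathscr W'}(B_n^c)\le e^{-c|\Lambda_n|}.$$

PROOF. Let $q(x)$ and $q'(x)$ be the densities of $x_D$ under the two kernels, with boundary condition $x_{D^c}$. They are positive and continuous on $\Omega$. With $h=\sqrt{q'/q}$,

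$$\Pi_D^{\mathscr W}h=\Pi_D^{\mathscr W'}(1/h)=\int\sqrt{qq'}\,d\rho_D=:a.$$

The function $a$ is continuous. By Cauchy–Schwarz, $a\le1$, with strict inequality wherever the kernels differ. Thus $a\le1-\delta1_O$ for some $\delta>0$ and some $O$ as in (c). By (2.3) and (c), there is a single $\theta\in(0,1)$ such that

$$\Pi_\Delta^{\mathscr W}h=\Pi_\Delta^{\mathscr W}a\le\theta^2,\qquad\Pi_\Delta^{\mathscr W'}(1/h)=\Pi_\Delta^{\mathscr W'}a\le\theta^2$$

for all sufficiently large boxes $\Delta$ in the sequence $\{\Lambda_n\}$. Since $\log h$ is uniformly continuous, we can fix such a box and a continuous function $k$ of $x_\Delta$ alone with $\theta\le k/h\le1/\theta$. Then

$$\Pi_\Delta^{\mathscr W}k\le\theta,\qquad\Pi_\Delta^{\mathscr W'}(1/k)\le\theta.$$

Let $k_j$ be the translate of $k$ to the block $\Delta_j$, and put $K=k_1\cdots k_m$. Each factor depends only on its own block, so (2.3) lets us integrate the factors out one at a time:

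$$\Pi_n^{\mathscr W}(K)\le\theta^m,\qquad\Pi_n^{\mathscr W'}(1/K)\le\theta^m.$$

By Markov's inequality, we may take $B_n=\{K\ge1\}$ and $c=|\log\theta|/(2|\Delta|)$. □

## 3. Importance sampling

Let $P_n=\Pi_n^{\mathscr U}$. The admissible sampling distributions are $Q_n=\Pi_n^{\mathscr W}$ with $\mathscr W\in\mathscr B_s$. The decay rates of (1.1) and (1.2) at a point $y$ are

$$\begin{aligned}
i(y)&=-\lim_{\varepsilon\downarrow0}\limsup_n\frac1{|\Lambda_n|}\log p_n\big((y-\varepsilon,y+\varepsilon)\big),\\
i_{\mathscr W}(y)&=-\lim_{\varepsilon\downarrow0}\limsup_n\frac1{|\Lambda_n|}\log v_{Q_n}\big((y-\varepsilon,y+\varepsilon)\big).
\end{aligned}\tag{3.1}$$

These are the rate functions of [1]; see Section 4. They do not change if the densities of $P_n$ and $Q_n$ on $S^{\Lambda_n}$ are multiplied by $e^{o(|\Lambda_n|)}$ and $T_n$ is altered by $o(1)$, uniformly in the configuration. By (2.1), they are therefore the same for all boundary conditions, including free ones. By (a) and (b), equivalent potentials have the same function $i_{\mathscr W}$.

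For the tilted law $R_n=\Pi_n^{\mathscr U-t\mathscr G}$ we have

$$\frac{dP_n}{dR_n}=e^{|\Lambda_n|(\psi_n(t)-tT_n)},\qquad\psi_n(t):=\frac1{|\Lambda_n|}\log P_n\big(e^{t\mathscr G_{\Lambda_n}}\big).\tag{3.2}$$

Put $\psi(t)=\limsup_n\psi_n(t)$, which is finite by (2.1).

**THEOREM 3.1.**

(i) *For all $\mathscr W\in\mathscr B_s$ and $y\in\mathbb R$, one has $i_{\mathscr W}(y)\le2i(y)$.*

(ii) *If $t^*$ solves (2.4) at the level $u$, then $i(u)=t^*u-\psi(t^*)$. Moreover, a potential $\mathscr W\in\mathscr B_s$ satisfies $i_{\mathscr W}(u)=2i(u)$ if and only if it is equivalent to $\mathscr W^*=\mathscr U-t^*\mathscr G$.*

(iii) *Equation (2.4) has a solution for every $u\in(c_-,c_+)$. If $c_-<c_+$, it has at most one solution at any level.*

PROOF. Part (i) follows from (1.3) with $F=\{T_n\in A\}$ and $A=(y-\varepsilon,y+\varepsilon)$.

For (ii), bound the density (3.2) from above on $\{|T_n-y|<\varepsilon\}$. This usual estimate for a tilted law gives, together with (i),

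$$2[ty-\psi(t)]\le i_{\mathscr U-t\mathscr G}(y)\le2i(y),\qquad t,y\in\mathbb R.\tag{3.3}$$

Now take $t=t^*$ and $E_n=\{|T_n-u|<\varepsilon\}$. Bounding the same density from below shows that, whenever $F_n\subset E_n$ and $R_n(F_n)=e^{-o(|\Lambda_n|)}$,

$$\limsup_n\frac1{|\Lambda_n|}\log P_n(F_n)\ge\psi(t^*)-t^*u-|t^*|\varepsilon.\tag{3.4}$$

We make two choices of $F_n$.

First take $F_n=E_n$, as Lemma 2.2 permits. Letting $\varepsilon\downarrow0$ gives $i(u)\le t^*u-\psi(t^*)$, so equality holds throughout (3.3) at $(t,y)=(t^*,u)$. This proves the formula for $i(u)$. It also shows that $\mathscr W^*$, and hence every equivalent potential, attains the value $2i(u)$.

Next suppose that some kernel of $\mathscr W$ differs from that of $\mathscr W^*$, as must happen if the two potentials are not equivalent. Take $B_n$ and $c$ from Lemma 2.3 with $\mathscr W'=\mathscr W^*$, and let $F_n=E_n\cap B_n$. For large $n$,

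$$R_n(F_n)\ge R_n(E_n)-e^{-c|\Lambda_n|}=e^{-o(|\Lambda_n|)},\qquad Q_n(F_n)\le e^{-c|\Lambda_n|}.$$

Thus (3.4) applies, while (1.3) gives

$$v_{Q_n}\big((u-\varepsilon,u+\varepsilon)\big)\ge e^{c|\Lambda_n|}P_n(F_n)^2.$$

Since $c$ does not depend on $\varepsilon$,

$$i_{\mathscr W}(u)\le2i(u)-c.\tag{3.5}$$

As $i(u)$ is finite, this completes (ii).

Existence in (iii) follows from Lemma 2.1, whose two intervals cover $(c_-,c_+)$. If $t_1\ne t_2$ both solve (2.4), then by (ii) and (3.5) the potentials $\mathscr U-t_1\mathscr G$ and $\mathscr U-t_2\mathscr G$ have the same kernels. Hence $\mathscr G_\Lambda$ does not depend on $x_\Lambda$, for any finite $\Lambda$. By (2.1) and (2.2), $\mathscr G^{\rm f}_{\Lambda_n}/|\Lambda_n|\to u$ uniformly, so $c_-=c_+$. □

We turn to half-lines. Write $i(A)$ and $i_{\mathscr W}(A)$ for the infima of the rates over $A$, and $A^\circ$ for the interior of $A$. Following [1], call $\mathscr W$ *asymptotically efficient for $A$* if

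$$i_{\mathscr W}(A)=i_{\mathscr W}(A^\circ)=2i(A^\circ)=2i(A).\tag{3.6}$$

**COROLLARY 3.2.** *Let $A=[u,\infty)$ with $c_0^-\le u<c_+$, or $A=(-\infty,u]$ with $c_-<u\le c_0^+$. Then (2.4) has a unique solution $t^*$, and $\mathscr W\in\mathscr B_s$ is asymptotically efficient for $A$ if and only if it is equivalent to $\mathscr W^*=\mathscr U-t^*\mathscr G$.*

PROOF. By symmetry, take $A=[u,\infty)$. Lemma 2.1 gives a solution $t^*\ge0$, which is unique because $c_-\le u<c_+$. By (3.3),

$$i_{\mathscr W^*}(A)\ge2[t^*u-\psi(t^*)]=2i(u).$$

Equation (2.4) is solvable at every level $y\in[u,c_+)$. On this interval, (3.3) and Theorem 3.1(ii) give $i(y)=\max_t[ty-\psi(t)]$, a finite convex function. Therefore

$$i(A^\circ)\le\limsup_{y\downarrow u}i(y)\le i(u).$$

By Theorem 3.1(i), all four terms of (3.6) lie between $i_{\mathscr W}(A)$ and $2i(A^\circ)$. For $\mathscr W^*$, and for every equivalent potential, they are thus all equal to $2i(u)$.

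Conversely, an efficient $\mathscr W$ satisfies $i_{\mathscr W}(u)\ge i_{\mathscr W}(A)=2i(A)=2i(u)$. It is then equivalent to $\mathscr W^*$ by Theorem 3.1. □

## 4. Discussion

The proofs are complete, and this section only reconciles definitions. In [1], $i$ and $i_{\mathscr W}$ are introduced as the rate functions of large deviations principles for $p_n$ and $v_{Q_n}$. Any such rate function is given by (3.1): apply the two large deviations bounds to small intervals and use lower semicontinuity. So the results of Section 3 concern the same functions.

These functions are also expressed in [1] through the specific relative entropy $H$ with respect to $\rho$ and the pressure $p(\mathscr W)=\lim_n|\Lambda_n|^{-1}\log Z_n^{\mathscr W}$, where $Z_n^{\mathscr W}$ normalizes $\Pi_n^{\mathscr W}$. The expressions are

$$\begin{aligned}
j(y)&=\inf\{H(\nu)+\nu(\mathscr U_0)+p(\mathscr U)\},\\
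j_{\mathscr W}(y)&=\inf\{H(\nu)+\nu(2\mathscr U_0-\mathscr W_0)+2p(\mathscr U)-p(\mathscr W)\},
\end{aligned}\tag{4.1}$$

with infima over the stationary $\nu$ such that $\nu(\mathscr G_0)=y$. A reader who takes (4.1) as the definition can also recover Theorem 3.1 of [1] without a large deviations principle. Only the existence of the limits defining $H$ and $p$ is needed, and (4.1) presupposes it.

Put $I_{\mathscr W}(\nu)=H(\nu)+\nu(\mathscr W_0)+p(\mathscr W)$. By (2.1) and (2.2), this is the limit of $|\Lambda_n|^{-1}$ times the relative entropy of $\nu$ with respect to $\Pi_n^{\mathscr W}$ on $S^{\Lambda_n}$. It is therefore nonnegative, and by (b) it vanishes on $\Gamma_s(\mathscr W)$. Adding $I_{\mathscr W}$ to the expression minimized in $j_{\mathscr W}$ gives $2I_{\mathscr U}$. Hence $j_{\mathscr W}\le2j$ everywhere.

Now let $u\in(c_-,c_+)$, and let $t^*$ solve (2.4). Since $\psi(t)=p(\mathscr U-t\mathscr G)-p(\mathscr U)$,

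$$I_{\mathscr U}(\nu)=I_{\mathscr U-t^*\mathscr G}(\nu)+t^*u-\psi(t^*)\qquad\text{whenever }\nu(\mathscr G_0)=u.$$

Taking the infimum gives $j(u)=t^*u-\psi(t^*)=i(u)$, whatever the potential $\mathscr U$. Finally, as observed in [1] and as is immediate from (1.2),

$$v_{Q_n}(A)=\frac{Z_n^{\mathscr W}Z_n^{2\mathscr U-\mathscr W}}{(Z_n^{\mathscr U})^2}\,\Pi_n^{2\mathscr U-\mathscr W}\{T_n\in A\}.$$

Applying the identity $j(u)=i(u)$ with $2\mathscr U-\mathscr W$ in place of $\mathscr U$ gives $j_{\mathscr W}(u)=i_{\mathscr W}(u)$. The characterization of equality on $(c_-,c_+)$ thus holds for (4.1) as well.
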